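# WHAT THE UNION REVEALS: RECOVERING CLIENTS' RARE-INDEX PROFILES FROM SECURE AGGREGATION WITH FIXED BATCH SIZE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Secure aggregation of sparse updates hides which client used which index, but it reveals the union of the indices used. The recent Pollen protocol treats this union as the minimal leakage and as a defense against re-identification across rounds. We study what a sequence of unions reveals in the sampling model of that work. Each of $n$ clients joins every round and draws exactly $s$ indices independently from its own fixed distribution on $V$ indices.

We prove that the unions reveal the individual distributions on rare indices, with no separation, rank or sparsity assumption. An index is rare if its probability, summed over clients, lies between $1/K$ and $\min\{1/s,\rho_\varepsilon\}$, where $\rho_\varepsilon>0$ depends only on the target error $\varepsilon$. From
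$$O_\varepsilon\Big(\big(K+s^{\tilde O(\varepsilon^{-2/3})}\big)\log(nV)\Big)$$
unions, a passive server recovers the set of these restricted distributions to error $\varepsilon$ in a $\chi^2$-type norm, apart from those of norm at most $\varepsilon$. It can then attribute rare indices to persistent pseudonyms, with accuracy within $4\varepsilon$ of the best fixed assignment of indices to clients. We prove a lower bound of the same form. For small fixed $\varepsilon$, large $n$ and $nK<V\le\mathrm{poly}(n)$, the dependence on $K$ and $n$ is optimal, and the exponent $\varepsilon^{-2/3}$ is optimal up to logarithms. A second attack runs in polynomial time for fixed $\varepsilon$, with $K^2$ in place of $K$ and exponent $\mathrm{poly}(1/\varepsilon)$.

The leak is caused by the batch size. When batch sizes are independent and identically distributed, the law of the union depends only on the pooled data if and only if they are Poisson.

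## 1 INTRODUCTION

Secure Aggregation (SA) gives a server the sum of the clients' updates and nothing else (Bonawitz et al., 2017). In an embedding layer, an update is nonzero only at the tokens or items in the client's batch. The positions of the nonzero entries are therefore sensitive in themselves.

The Pollen paper (Anonymous, 2026) makes this precise. A server that sees the individual index sets can link them across rounds by their overlaps, even if they are anonymized. The union of the sets, on the other hand, can already be read from the sum unless updates cancel. That paper therefore adopts the labeled union as the minimal leakage and builds a protocol that reveals only this. It reports that its overlap attack then does no better than guessing.

This leaves two questions. Does the union remove the clients' signatures, or does it only defeat one attack? If the signatures survive, how many rounds of protection does the union give, and does that number grow with the population?

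We show that the signatures survive on rare indices, and that the protection grows only logarithmically with the population. A client with a fixed batch size that spends a draw on one index has one draw fewer for its other indices. Indices of the same client are thus slightly negatively correlated in the union. The difficulty is to pass from such correlations to individual clients when their distributions overlap arbitrarily.

**Related Work on Attacks against SA.** Lam et al. (2021) and Kerkouche et al. (2023) separate clients by comparing rounds with different participants. So et al. (2023) counter this by making clients participate in fixed groups. Our attack applies when everyone always participates. SRATTA (Marchand et al., 2023) also works with constant participation, and groups recovered training samples by client using the values of neural-network updates. A recent preprint (arXiv:2612.15990) concerns, by its title, grouping records from repeated private aggregates. We have not been able to compare its theorems with ours.

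Table 1: Passive attacks that separate clients.

| Work | Sees only aggregates | Same clients every round | Uses only indices | Lower bound on rounds |
|---|---|---|---|---|
| Overlap attack (Anonymous, 2026) | ✗ | ✓ | ✓ | ✗ |
| Lam et al. (2021) | ✓ | ✗ | ✗ | ✗ |
| Kerkouche et al. (2023) | ✓ | ✗ | ✗ | ✗ |
| Marchand et al. (2023) | ✓ | ✓ | ✗ | ✗ |
| This paper | ✓ | ✓ | ✓ | ✓ |

**Related Work on Learning.** The index counts of a round follow a Poisson multinomial distribution. Learning such a law (Daskalakis et al., 2015) does not by itself recover the summands, and estimating the summands can take exponentially many samples (Diakonikolas et al., 2016). Standard tensor methods assume linearly independent components (Anandkumar et al., 2014). Rabani et al. (2014) avoid that assumption, but observe $2n-1$ draws at a time from a single component.

Two works are closest to our technique. Arora et al. (2017) form moment tensors from logarithms of absence probabilities in noisy-OR networks. Barak et al. (2015) recover unit vectors from their moments without a separation assumption. Our vectors have unknown and unequal lengths, and we find the moment order needed in our setting up to logarithms.

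**Threat Model.** The server follows the protocol and corrupts no client. It uses only the union from each round. The attacks therefore apply to every protocol whose output determines the union, including Pollen and, absent exact cancellation, dense SA. They do not contradict Pollen's simulation theorems, because the leak is in the ideal output. As in the overlap attack, the server obtains pseudonyms rather than real identities.

**Our Contributions.** All results are for independent draws from fixed distributions, with full participation.

- We recover the clients' profiles on rare indices, for arbitrary distributions and a fixed batch size (Theorem 2). This gives nearly optimal attribution of those indices (Corollary 1).
- We give a polynomial-time attack for each fixed error, still with a number of rounds logarithmic in the size of the instance when $K$ and $s$ are fixed (Theorem 3).
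- We prove a lower bound that matches Theorem 2 in the range stated in Corollary 2, up to factors depending on $\varepsilon$ and logarithms in the exponent of $s$ (Theorem 4).
- We show that Poisson is the only batch-size law under which the union depends on the pooled data alone (Theorem 5).

## 2 CO-OCCURRENCE STRUCTURE SURVIVES THE UNION

We state the results here and in the next two sections. All proofs are in Appendix C.

Client $i\in[n]$ has a distribution $p_i$ on $[V]$. In each round it draws $s$ indices independently from $p_i$, and different clients and rounds are independent. The server sees the set $U$ of all indices drawn. Let $\mu=\sum_i p_i$ be the *pooled mass*, so that index $v$ is drawn $s\mu(v)$ times per round on average. Throughout, $\delta\in(0,1/2)$ is a failure probability.

**Definition 1 (Window).** *A set $I\subseteq[V]$ is a $(K,\rho)$-window if $1/K\le\mu(v)\le\rho$ for all $v\in I$.*

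Some restriction of this kind is unavoidable. Indices of very small mass are never seen, and indices of very large mass appear in every union. The distributions are arbitrary outside $I$.

We treat $I$ as an input to the attack. For small $\rho\le1/s$, the server can find a window itself. By the Chernoff bound, thresholding the frequencies in $O(K\log(V/\delta))$ rounds gives a $(K,\rho)$-window containing every $v$ with $2/K\le\mu(v)\le\rho/2$.

**Definition 2 (Absence Probabilities and Moments).** *For sets of indices, let*
$$Z(A)=\Pr[U\cap A=\emptyset],\qquad M(B_1,\dots,B_r)=\sum_{i=1}^n\prod_{a=1}^r p_i(B_a).$$

The server can estimate $Z$ directly. The quantity $M/n$ is the joint law of $r$ draws from one random client, which is co-occurrence information. The next lemma connects the two.

**Lemma 1 (Absences Determine Co-occurrences).** *Let $B_1,\dots,B_r$ be disjoint, with total pooled mass $\beta<1$. Define*
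$$D(B_1,\dots,B_r)=\frac{-1}{s\,(r-1)!}\sum_{J\subseteq[r]}(-1)^{r-|J|}\ln Z\Big(\bigcup_{a\in J}B_a\Big).$$
*Then $M(B_1,\dots,B_r)\le D(B_1,\dots,B_r)\le(1-\beta)^{-r}M(B_1,\dots,B_r)$.*

The case $r=2$ already gives an attack. A draw of $v$ belongs to client $i$ with probability $p_i(v)/\mu(v)$. Hence $M(u,v)/(\mu(u)\mu(v))$ is the probability that independent occurrences of $u$ and $v$ have the same owner.

**Theorem 1 (Pairwise Linkage).** *There is an absolute constant $c>0$ with the following property. Let $\tau\in(0,1/4]$, and let $I$ be a $(K,\rho)$-window with $\rho\le\min\{1/s,c\tau\}$. From $O(K^2\tau^{-2}\log(V/\delta))$ unions, a polynomial-time server estimates the same-owner probability of every pair of distinct indices in $I$ within $\tau$, with probability at least $1-\delta$.*

**Implications Across Multiple Rounds.** If each index of $I$ is used by only one client, the same-owner probabilities are $0$ or $1$. The server then splits every union, past or future, into the exact per-client sets on $I$ and links these sets across rounds. For overlapping distributions, pairs are no longer enough.

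## 3 CHARACTERIZATION OF UNION LEAKAGE

### 3.1 Profile Recoverability from Unions

**Definition 3 (Profile Recovery).** *The profile of client $i$ is the restriction of $p_i$ to $I$. Distances are measured in the norm*
$$\|x\|_\mu^2=\sum_{v\in I}\frac{x(v)^2}{\mu(v)}.$$
*A finite list of nonnegative vectors is an $\varepsilon$-recovery if every profile is within $\varepsilon$ of a listed vector or of $0$, and every listed vector is within $\varepsilon$ of a profile or of $0$.*

This norm measures what matters for attribution. Suppose we guess the owner of each draw in $I$ by sampling from the true ownership probabilities. Then $\|p_i\|_\mu^2$ is the probability that a draw by client $i$ lands in $I$ and is attributed to $i$. A client of small norm is hard to attribute even with full knowledge. A recovery need not count how many clients share nearly the same profile.

**Theorem 2 (Profile Recovery).** *For every $\varepsilon\in(0,1/4]$ there are constants $\rho_\varepsilon,C_\varepsilon>0$ and an integer $k=O(\varepsilon^{-2/3}\log^4(1/\varepsilon))$ such that the following holds for all $n,s,V,K$ and all $p_1,\dots,p_n$. Given a $(K,\min\{1/s,\rho_\varepsilon\})$-window and*
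$$\boxed{T\ \ge\ C_\varepsilon\,\big(K+s^{2k+1}\big)\log(nV/\delta)}$$
*unions, the server can compute an $\varepsilon$-recovery with probability at least $1-\delta$.*

The main step is that moments of order $k$ suffice, however large $n$ is. We construct a nonnegative polynomial that is large at a given profile and has a small sum over all distant profiles of a competing population. Split the competitors at norm $\omega$. Those above $\omega$ can be cancelled at degree about $\omega^{-2}$, because their total overlap with any one profile is bounded. Those below $\omega$ can be suppressed by a Chebyshev polynomial of degree about $\omega/\varepsilon$. The costs balance at $\omega=\varepsilon^{1/3}$.

The attack of Theorem 2 uses exhaustive search. The next one avoids it.

**Theorem 3 (Polynomial-Time Recovery).** *With suitable constants $\rho_\varepsilon,C_\varepsilon$ and $c_\varepsilon=\mathrm{poly}(1/\varepsilon)$, the conclusion of Theorem 2 can be reached from $T=\lceil C_\varepsilon(K^2+s^{c_\varepsilon})\log(V/\delta)\rceil$ unions in time $(VT)^{O_\varepsilon(1)}$.*

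**Corollary 1 (Re-identification).** *From an $\varepsilon$-recovery one can efficiently assign a pseudonym $a(v)$ to each $v\in I$ so that, for some injection $\pi$ from pseudonyms to clients,*
$$\frac1n\sum_{v\in I}p_{\pi(a(v))}(v)\ \ge\ \frac1n\sum_{v\in I}\max_i p_i(v)-4\varepsilon.$$

The left side is the expected fraction of a new round's draws that fall in $I$ and receive their owner's pseudonym. The first term on the right is the best such fraction for any fixed assignment of indices to clients, even one chosen with knowledge of every $p_i$.

### 3.2 How Long the Union Protects

**Theorem 4 (Lower Bound).** *There is an absolute constant $c>0$ with the following property. Let $\varepsilon\le1/48$, $s\ge2$, $n\ge n_0(\varepsilon)$ and $V>nK$, where $K\ge8$ is an integer. Suppose an algorithm outputs an $\varepsilon$-recovery with probability at least $2/3$ whenever $\mu=1/K$ on $I$. Then it uses*
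$$\boxed{T\ \ge\ c\,\big(K+s^{c\,\varepsilon^{-2/3}}\big)\log n}$$
*rounds. This holds even if it also sees how often each index was drawn.*

The sets $I$ in Theorem 4 are windows for Theorem 2 once $K$ is large enough, so the two theorems combine.

**Corollary 2 (Round Complexity).** *Under the conditions of Theorem 4, suppose also that $K\ge\max\{s,1/\rho_\varepsilon\}$ and $V\le n^{O(1)}$. Up to factors depending on $\varepsilon$, the worst-case number of rounds needed for $\varepsilon$-recovery on the windows of Theorem 2 is*
$$\big(K+s^{\tilde\Theta(\varepsilon^{-2/3})}\big)\log n.$$

**Implications for Sparse SA Design.** The proof of Theorem 4 also shows that a server needs $\Omega(K/s)$ rounds even if it sees every draw together with its owner. When $K\ge s^{2k+1}$, hiding everything except the union therefore multiplies the worst-case number of rounds by only $O_\varepsilon(s\log n)$. Enrolling more clients protects a client only insofar as they use its indices, which lowers its norm.

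## 4 A DEFENSE BY POISSON BATCH SIZES

A better aggregation protocol cannot remove a leak in the ideal output. A change in sampling can.

**Theorem 5 (Safe Batch Sizes).** *Let $n,V\ge2$. Suppose each client draws its batch size afresh in each round, independently, from a common law.*

1. *The law of $U$ depends on $(p_1,\dots,p_n)$ only through $\mu$ if and only if the batch size is Poisson. In that case the same holds for the entire multiset of draws.*
2. *Suppose the batch size is Poisson with mean $s$, capped at $\lceil s+\sqrt{2sL}+L\rceil$, where $L=\ln(nT/\delta)$. For two populations with the same $\mu$, the $T$-round sequences of multisets are within total variation distance $2\delta$.*

The sufficiency in part 1 is the classical superposition property of Poisson processes (Kingman, 1993). It applies equally when the draws are whole training records. It thus covers updates that are sums of per-record contributions, each determined by the record and the global model. Part 2 shows that the defense is compatible with a bounded table capacity, as Pollen requires. It does not cover top-$k$ selection or several local training steps.

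## 5 CONCLUSION

With fixed batch sizes, the union delays the recovery of clients' rare-index profiles but does not prevent it. The delay is governed by how rare the indices are and by the batch size, and only logarithmically by the population. Poisson batch sizes remove the leak in this model.

The constants depending on $\varepsilon$ in Theorems 2 and 3 are very large, and $\rho_\varepsilon$ is very small. These are asymptotic results, and we report no experiments. Theorem 1 has absolute constants. We leave open the logarithmic gap in the exponent and whether polynomial time requires $K^2$ rounds. Our lower bound does not limit attacks that use informative gradient values.

## A PRELIMINARIES

**Probability Tools.** Besides the Chernoff and Hoeffding bounds, we use three standard facts.

- *Median of means.* The mean of a variable with second moment at most $\sigma^2$ can be estimated within $\tau$, with probability $1-\delta$, from $O((1+\sigma^2/\tau^2)\log(1/\delta))$ samples.
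- *Self-bounding functions* (Boucheron et al., 2013, Chapter 6). Let $X\ge0$ be a function of independent variables. Suppose there are functions $X^{(t)}$, not depending on the $t$-th variable, with $0\le X-X^{(t)}\le1$ and $\sum_t(X-X^{(t)})\le X$. Then $\Pr[|X-\mathbb EX|\ge z]\le2\exp(-z^2/(2\mathbb EX+2z/3))$.
- *Fano's inequality.* Suppose an instance is uniformly random and each output is valid for at most a $\beta$ fraction of instances. Then $\Pr[\text{success}]\log_2(1/\beta)$ is at most one plus the mutual information, in bits, between instance and data.

**Geometry of Profiles.** The attacks work with an estimate $\nu$ satisfying $\mu\le\nu\le2\mu$ on $I$. For vectors on $I$, put
$$\langle x,y\rangle=\sum_{v\in I}\frac{x(v)y(v)}{\nu(v)},\qquad \|x\|^2=\langle x,x\rangle,\qquad \mathcal X=\Big\{x:0\le x\le\nu,\ \sum_v x(v)\le1\Big\}.$$
Then $\|x\|_\mu\le\sqrt2\,\|x\|$, and $\mathcal X$ is compact and convex.

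A *family* is a tuple $Q=(x_1,\dots,x_n)\in\mathcal X^n$ with $\sum_jx_j\le\nu$. The true profiles form a family $P$, and we write them as $p_j$. The moments of a family are the multilinear forms
$$m_Q(y_1,\dots,y_r)=\sum_j\prod_{a=1}^r\langle x_j,y_a\rangle.$$
For a family $Q$, any $x,y\in\mathcal X$ and any vector $z$,
$$0\le\langle x,y\rangle\le1,\qquad \sum_j\langle x_j,y\rangle\le1,\qquad \sum_j\langle x_j,z\rangle^2\le\|z\|^2.\tag{1}$$
The first two follow from the definitions. For the third, Cauchy–Schwarz gives $\langle x_j,z\rangle^2\le\sum_vx_j(v)(z(v)/\nu(v))^2$, and we sum over $j$.

Let $r\ge2$ and $y_a,y'_a\in\mathcal X$, and suppose $|\langle x_j,y_a-y_a'\rangle|\le\eta$ for all $j,a$. Replacing one argument at a time and using (1) gives
$$|m_Q(y_1,\dots,y_r)-m_Q(y'_1,\dots,y'_r)|\le r\eta.\tag{2}$$

## B THE RECOVERY ATTACK

The attack rests on three lemmas. The first estimates moments.

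**Lemma 2 (Moments from Unions).** *Let $\tau\in(0,1/4]$, and let $I$ be a $(K,\rho)$-window with $\rho\le\min\{1/s,c\tau\}$, for a small absolute constant $c$. Each of the following holds with probability at least $1-\delta$.*

*(a) $O(K\tau^{-2}\log(V/\delta))$ rounds give $\nu$ with $\mu\le\nu\le(1+\tau)\mu$ on $I$.*

*(b) $O(K^2\tau^{-2}\log(V/\delta))$ rounds give $M(u,v)$ within $\tau\mu(u)\mu(v)$ for all distinct $u,v\in I$.*

*(c) For a given $\nu$, $O_\tau(K\log(V/\delta))$ rounds give $m_P(y,y')$ within $\tau$ for all $y,y'\in\mathcal X$ at once.*

*(d) Suppose also that $\rho$ is below a constant depending on $k$ and $\tau$. For given $\nu$ and $y_1,\dots,y_r\in\mathcal X$ with $2\le r\le k$, $O_{k,\tau}(\rho^{-2k-1}\log(1/\delta))$ rounds give $m_P(y_1,\dots,y_r)$ within $\tau$.*

*The estimators in (a), (b) and (d) run in polynomial time for fixed $k$ and $\tau$.*

The second lemma confines all profiles to the neighborhood of a small set. This is why $K$ and $s^{2k+1}$ are added in Theorem 2 rather than multiplied.

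**Lemma 3 (A Small Net).** *For each $\eta\in(0,1)$ there is $\tau_0(\eta)>0$ with the following property. Every family $Q$ determines a set $\mathcal Y\subseteq\mathcal X$ of size $(2n+1)^{O_\eta(1)}$. If a family $Q'$ satisfies $|m_{Q'}-m_Q|\le2\tau_0(\eta)$ on $\mathcal X^2$, then every member of $Q'$ is within $\eta$ of $\mathcal Y$.*

The third lemma is the main step. Combining exact zeros with a Chebyshev polynomial is an idea from one-variable approximation, used for example by Kahn et al. (1996).

**Lemma 4 (Isolation).** *For each $\varepsilon\in(0,1/4]$ there are $k=O(\varepsilon^{-2/3}\log^4(1/\varepsilon))$ and $\Lambda=\Lambda(\varepsilon)\ge1$ with the following property. Let $(x_j)$ be a family, and let $x_*\in\mathcal X$ be at distance at least $\varepsilon$ from $0$ and from every $x_j$. Then there is a polynomial $\Psi\ge0$ with*
$$\Psi(x_*)\ge\tfrac12,\qquad\sum_j\Psi(x_j)\le\tfrac14.$$
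*It is a linear combination of products $\prod_{a=1}^r\langle x,y_a\rangle$ with $2\le r\le k$ and $y_a\in\{x_*,x_1,\dots,x_n\}$. The absolute values of its coefficients sum to at most $\Lambda$.*

**Attack Description.** Take $k$ and $\Lambda$ from Lemma 4 with error $\varepsilon/2$. Set $\eta=1/(32k\Lambda)$ and $\tau=\min\{1/(32\Lambda),\tau_0(\eta)\}$. Choose $\rho_\varepsilon$ small enough for Lemma 2. Each of the first three steps uses fresh rounds.

1. Estimate $\nu$ by Lemma 2(a).
2. Estimate all second moments by Lemma 2(c). Choose any family $Q$ that agrees with these estimates within $\tau$, and form its net $\mathcal Y$.
3. Estimate $m_P$ within $\tau$ on all tuples from $\mathcal Y$ of length $2$ to $k$, by Lemma 2(d).
4. Output any family $\hat P$ that agrees within $\tau$ with all estimates from steps 2 and 3.

## C PROOFS

**Proof of Lemma 1 (Absences Determine Co-occurrences)**

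Independence gives $-\ln Z(A)=s\sum_i\phi(p_i(A))$, where $\phi(t)=-\ln(1-t)$. We have $\phi^{(r)}(t)=(r-1)!\,(1-t)^{-r}$. Applying the fundamental theorem of calculus in each of the $r$ variables gives
$$D(B_1,\dots,B_r)=\sum_i\int_0^{p_i(B_1)}\!\!\cdots\int_0^{p_i(B_r)}(1-t_1-\dots-t_r)^{-r}\,dt.$$
The integrand lies between $1$ and $(1-\beta)^{-r}$. □

**Proof of Lemma 2 (Moments from Unions)**

We use $e^{-2s\mu(A)}\le Z(A)\le e^{-s\mu(A)}$, which holds when $\mu(A)\le1/2$.

*Part (a).* For $v\in I$ we have $Z(v)\ge e^{-2}$ and $1-Z(v)\ge s\mu(v)/2\ge1/(2K)$. The Chernoff bound estimates every $1-Z(v)$ within a factor $1\pm c\tau$. This gives $Z(v)$ and $-\ln Z(v)$ within factors $1\pm O(c\tau)$. By Lemma 1, $-\ln Z(v)/s=(1+O(\rho))\mu(v)$. Scaling the estimate up slightly gives $\nu$.

*Part (b).* Take the estimates $\hat Z(v)\ge1/10$ from part (a). For two fresh rounds $U,U'$, define
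$$\xi_v=\frac{\mathbf 1[v\in U]-\mathbf 1[v\in U']}{\hat Z(v)},\qquad Y_{uv}=-\frac{\xi_u\xi_v}{2s}\quad(u\ne v).$$
The covariance of the indicators of $u$ and $v$ is
$$Z(\{u,v\})-Z(u)Z(v)=Z(u)Z(v)\big(e^{-sD(u,v)}-1\big).$$
Since $M(u,v)\le\rho^2$ and $s\rho\le1$, Lemma 1 gives $sD(u,v)=O(\rho)$. Therefore
$$\mathbb EY_{uv}=(1\pm O(c\tau))\,M(u,v).\tag{3}$$
A union bound over pairs of draws gives $\Pr[u,v\in U\cup U']\le4s^2\mu(u)\mu(v)$. Hence $\mathbb EY_{uv}^2=O(\mu(u)\mu(v))$. Apply median of means with accuracy $\tau\mu(u)\mu(v)/2$, and take a union bound over pairs.

*Part (c).* Put $f=y/\nu$ and $g=y'/\nu$. These take values in $[0,1]$ and satisfy $\sum_v\nu(v)f(v)\le1$, and likewise for $g$. Round both down to multiples of $\tau/4$. By (2), the moment changes by at most $\tau/2$. A rounded function has at most $4K/\tau$ nonzero entries, so there are $\exp(O_\tau(K\log(2V)))$ rounded pairs.

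For one rounded pair, let $Y=\sum_{u\ne v}f(u)g(v)Y_{uv}$. The moment is $\sum_{u,v}f(u)g(v)M(u,v)\le1$, and its diagonal terms sum to at most $\rho$. By (3), $\mathbb EY$ is within $O(c\tau)$ of the moment.

To bound $\mathbb EY^2$, let
$$X_f=\sum_v\frac{f(v)}{10\hat Z(v)}\mathbf 1[v\in U].$$
The weights lie in $[0,1]$, so deleting one draw at a time shows that $X_f$ is self-bounding. Also $\mathbb EX_f\le s$. Integrating the tail bound gives $\mathbb E(X_f-\mathbb EX_f)^4=O(s^2)$, and hence also $\mathbb EX_f^2=O(s^2)$. With primes denoting the round $U'$,
$$2s|Y|\le100\,|X_f-X_f'|\,|X_g-X_g'|+100\,(X_f+X_f').$$
Thus $\mathbb EY^2=O(1)$. Median of means with accuracy $\tau/4$ and a union bound over rounded pairs finish this part.

*Part (d).* Round each $f_a=y_a/\nu$ down to multiples of $\tau/(4k)$. By (2), this costs at most $\tau/4$. The union of the supports now has $\nu$-mass $O_{k,\tau}(1)$. Divide it into $O_{k,\tau}(1)$ cells on which all the $f_a$ are constant.

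Each index has $\nu$-mass at most $2\rho$. We can therefore split each cell into bins of mass at most $4\rho$, all but one of mass more than $2\rho$. There are $N=O_{k,\tau}(1/\rho)$ bins, and the rounded moment equals
$$\sum_{B_1,\dots,B_r}\ \prod_a f_a(B_a)\;M(B_1,\dots,B_r),$$
where $f_a(B)$ is the value of $f_a$ on $B$.

Tuples with a repeated bin contribute at most $4r^2\rho$, by (1) and $p_i(B)\le4\rho$. On the other tuples, replace $M$ by $D$. By Lemma 1, this costs at most $(1-4r\rho)^{-r}-1$. For small enough $\rho$, these two errors total at most $\tau/4$.

It remains to estimate $\ln Z(A)$ within $\tau/(2(2N)^r)$ for every union $A$ of at most $r$ bins. There are at most $(N+1)^r$ such sets, and each has $Z(A)\ge e^{-8r}$. By Hoeffding's inequality, $O_{k,\tau}(\rho^{-2r}\log((N+1)/\delta))$ rounds suffice. □

**Proof of Theorem 1 (Pairwise Linkage)**

Apply Lemma 2(a) and (b) with accuracy $\tau/3$, and divide the estimate of $M(u,v)$ by $\nu(u)\nu(v)$. Since $M(u,v)\le\mu(u)\mu(v)$, the error is at most $\tau/3+2\tau/3$. □

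**Proof of Lemma 3 (A Small Net)**

Write $Q=(x_j)$ and define the operator $Ay=\sum_j\langle x_j,y\rangle x_j$. By (1), $A$ is self-adjoint with spectrum in $[0,1]$, and it maps $\mathcal X$ into $\mathrm{conv}\{0,x_1,\dots,x_n\}\subseteq\mathcal X$. Set $R=\lceil16/\eta^4\rceil$ and $\tau_0=4^{-R-1}/R$.

Let $p$ be a member of $Q'$, and let $z=(\mathrm{Id}-A)^Rp$. By the binomial theorem, $z$ is a combination of elements of $\mathcal X$ whose coefficients have total absolute value $2^R$. Hence
$$m_{Q'}(z,z)\le m_Q(z,z)+2\tau_04^R=\langle p,A(\mathrm{Id}-A)^{2R}p\rangle+\frac1{2R}\le\frac1R.$$
The last step uses $\lambda(1-\lambda)^{2R}\le1/(2R)$ on $[0,1]$. The spectral theorem also gives $\|z\|^2\le\langle z,p\rangle$. Therefore
$$\|z\|^4\le\langle z,p\rangle^2\le m_{Q'}(z,z)\le1/R,$$
and $\|z\|\le\eta/2$.

The vector $p-z$ lies in $2^R\,\mathrm{conv}\{0,\pm x_1,\dots,\pm x_n\}$. We use Maurey's sampling argument (Pisier, 1981). Draw $N=\lceil4^{R+1}/\eta^2\rceil$ independent terms from this convex combination. Their average, scaled by $2^R$, has mean $p-z$ and mean squared error at most $4^R/N\le\eta^2/4$. So one of at most $(2n+1)^N$ scaled averages is within $\eta$ of $p$.

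Let $\mathcal Y$ consist of the nearest-point projections of these averages onto $\mathcal X$. Projection does not increase the distance to $p\in\mathcal X$. □

**Proof of Lemma 4 (Isolation)**

Let $\omega=\varepsilon^{1/3}$, $L=\log_2(1/\varepsilon)$ and $h(x)=\langle x,x_*\rangle/\|x_*\|^2$. Then
$$h(x_*)=1,\qquad0\le h(x_j)\le1/\varepsilon,\qquad\sum_jh(x_j)\le\|x_*\|^{-2}\le\varepsilon^{-2}.$$
Let $\mathcal N=\{j:h(x_j)>1/2\}$, so that $|\mathcal N|\le2\|x_*\|^{-2}$. To bound $\sum_j\Psi(x_j)$, it suffices to arrange that
$$\Psi(x_j)\le\tfrac14\varepsilon^2\,h(x_j)\quad\text{for every }j.\tag{4}$$

*Case 1: $\|x_*\|>\omega/2$.* Here $|\mathcal N|\le8\omega^{-2}$. Define
$$\Phi(x)=\prod_{j\in\mathcal N}\frac{\langle x-x_j,\;x_*-x_j\rangle}{\|x_*-x_j\|^2}.$$
Then $\Phi(x_*)=1$, $\Phi(x_j)=0$ for $j\in\mathcal N$, and $|\Phi|\le(2/\varepsilon)^{|\mathcal N|}$ on $\mathcal X$. Take $\Psi=(h^\ell\Phi)^2$, where $\ell=O(\omega^{-2}L)$ satisfies $2^{1-2\ell}(2/\varepsilon)^{2|\mathcal N|}\le\varepsilon^2/4$. Then $\Psi(x_*)=1$ and (4) holds.

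*Case 2: $\|x_*\|\le\omega/2$.* Call $x_j$ *small* if $\|x_j\|\le\omega$, and *large* otherwise. Let $\ell=\lceil2L\rceil+4$, so that $2^{-\ell}\le\varepsilon^2/16$. We build two factors.

*A factor for the small points.* For $j\in\mathcal N$, let $u_j=x_j-x_*$. Let $\Gamma$ be the Gram matrix of these vectors, let $\Sigma=\sum_{j\in\mathcal N}\langle u_j,\cdot\rangle u_j$, and put $\lambda=\varepsilon^2/2$. Define
$$q(x)=\big\langle x-x_*,\ \Sigma(\Sigma+\lambda)^{-1}(x-x_*)\big\rangle=\sum_{j,j'\in\mathcal N}\big[(\Gamma+\lambda)^{-1}\big]_{jj'}\langle x-x_*,u_j\rangle\langle x-x_*,u_{j'}\rangle.$$
On $\mathcal X$ we have $0\le q(x)\le\|x-x_*\|^2\le\|x\|^2+\|x_*\|^2$. So $q\le2$ on $\mathcal X$, and $q\le2\omega^2$ at small points. For $j\in\mathcal N$, the operator inequality $\langle u_j,\cdot\rangle u_j\preceq\Sigma+\lambda$ gives
$$q(x_j)=\|u_j\|^2-\lambda\langle u_j,(\Sigma+\lambda)^{-1}u_j\rangle\ge\varepsilon^2-\lambda=\lambda.$$

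Let $\mathsf T_d$ be the Chebyshev polynomial of degree $d$, and set
$$g(t)=\mathsf T_d\Big(\frac{2\omega^2+\lambda-2t}{2\omega^2-\lambda}\Big)\Big/\ \mathsf T_d\Big(\frac{2\omega^2+\lambda}{2\omega^2-\lambda}\Big).$$
The denominator is at least $\frac12\big(\frac{2\omega+\varepsilon}{2\omega-\varepsilon}\big)^d\ge\frac12e^{d\varepsilon/\omega}$. For a suitable $d=O(\varepsilon^{-2/3}L^2)$ we therefore have

- $g(0)=1$ and $|g|\le1$ on $[0,2\omega^2]$;
- $|g|\le\varepsilon^{\ell+2}$ on $[\lambda,2\omega^2]$;
- $|g|\le G_1:=(8/\omega^2)^d$ on $[0,2]$.

The last bound uses $|\mathsf T_d(t)|\le(2\max\{1,|t|\})^d$.

*A factor for the large points.* Put $G_2=\exp(2\ell/\omega^2)$ and $\theta=\varepsilon^2/(4G_1^2G_2^2)$. Let $\mathcal L$ index the large points with $h(x_j)>\theta$. Then $|\mathcal L|\le1/(\theta\varepsilon^2)$.

For $j\in\mathcal L$, define $w_j(x)=\langle x,x_j\rangle/\|x_j\|^2$. On $\mathcal X$ these forms are nonnegative, and by (1) their sum is at most $\omega^{-2}$. Hence
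$$\prod_{j\in\mathcal L}(1+2w_j^\ell)\le\prod_{j\in\mathcal L}(1+2w_j)^\ell\le G_2.\tag{5}$$

The product $F=\prod_{j\in\mathcal L}(1-w_j^\ell)$ vanishes at each $x_j$ with $j\in\mathcal L$, but its degree may be too high. Expand it, and let $E$ be the sum of the terms that involve at most $J$ of the $w_j^\ell$. By (5), on $\mathcal X$,
$$|E|\le G_2,\qquad|E-F|\le2^{-J}G_2.$$
Choose $J=O(\varepsilon^{-2/3}L^3)$ so that $2^{-J}G_1G_2\le\varepsilon^{\ell+2}$. In particular, $|E-F|\le1/8$.

At a small point every $w_j\le1$, so $F\in[0,1]$ and $|E|\le2$. At $x_*$ every $w_j\le1/2$, so $\sum_jw_j^\ell\le2^{1-\ell}\omega^{-2}\le1/8$. This gives $E(x_*)\ge3/4$.

*Combining the factors.* Let $\Psi=(h^\ell\,g(q)\,E)^2$. Then $\Psi(x_*)\ge9/16$. For (4), we bound $h^{2\ell-1}g(q)^2E^2$ at $x_j$:

| Point $x_j$ | Bound |
|---|---|
| small, $j\notin\mathcal N$ | $4\cdot2^{1-2\ell}$ |
| small, $j\in\mathcal N$ | $4\,\varepsilon^{-2\ell}\varepsilon^{2\ell+4}=4\varepsilon^4$ |
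| large, $j\in\mathcal L$ | $\varepsilon^{-2\ell}G_1^2(2^{-J}G_2)^2\le\varepsilon^4$ |
| large, $j\notin\mathcal L$ | $\theta G_1^2G_2^2$ |

Each entry is at most $\varepsilon^2/4$. The degree of $\Psi$ is at most $2(\ell+2d+\ell J)=O(\varepsilon^{-2/3}L^4)$.

*Form of $\Psi$.* In both cases $\Psi$ is a square divisible by $h^2$. It is a polynomial in $\langle x,x_*\rangle$ and the forms $\langle x,x_j\rangle$ for $j$ in $\mathcal N$ or $\mathcal L$. The number of these forms and the degree are bounded in terms of $\varepsilon$. So are the coefficients, because every norm in a denominator is at least $\varepsilon$ and $(\Gamma+\lambda)^{-1}$ has entries at most $1/\lambda$ in absolute value. This gives $\Lambda$. □

**Proof of Theorem 2 (Profile Recovery)**

Run the attack of Appendix B with $\rho=\min\{1/s,\rho_\varepsilon\}$. Steps 1 and 2 use $O_\varepsilon(K\log(V/\delta))$ rounds. Step 3 estimates $(2n+1)^{O_\varepsilon(1)}$ moments from a common sample. By a union bound, it needs $O_\varepsilon(s^{2k+1}\log(n/\delta))$ rounds.

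Assume all estimates are accurate. Then $P$ itself satisfies the constraints in steps 2 and 4, so $Q$ and $\hat P$ exist. The second moments of both $P$ and $\hat P$ are within $2\tau$ of those of $Q$. By Lemma 3, every member of $P$ or $\hat P$ is within $\eta$ of $\mathcal Y$. For any $2\le r\le k$ such members, step 4 and (2) give
$$|m_P(y_1,\dots,y_r)-m_{\hat P}(y_1,\dots,y_r)|\le2\tau+2k\eta\le\frac1{8\Lambda}.\tag{6}$$

Suppose a member $x_*$ of one of these two families is at distance at least $\varepsilon/2$ from $0$ and from every member of the other. Take $\Psi$ from Lemma 4. Since $\Psi\ge0$, its sum over the first family is at least $1/2$. Its sum over the second is at most $1/4$. But by (6) the sums differ by at most $1/8$, a contradiction.

As $\|\cdot\|_\mu\le\sqrt2\,\|\cdot\|$, the family $\hat P$ is an $\varepsilon$-recovery. □

**Proof of Theorem 3 (Polynomial-Time Recovery)**

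Let $\gamma=\varepsilon^4/800$, take $\rho_\varepsilon\le\gamma/4$, and estimate $\nu$. Add a dummy profile $p_0=0$.

*Signatures.* For $v\in I$, let
$$\kappa_v=\sum_j\frac{p_j(v)}{\nu(v)}\,p_j\in\mathcal X.$$
For $u\ne v$, Lemma 2(b) estimates $\kappa_v(u)/\nu(u)=M(u,v)/(\nu(u)\nu(v))$ within $\gamma/4$. Subtract $\gamma/4$ from each estimate, replace negative values by $0$, and use $0$ at $u=v$. Multiplying by $\nu(u)$ gives a vector $\hat\kappa_v$ with $0\le\hat\kappa_v\le\kappa_v$. So $\hat\kappa_v\in\mathcal X$, and for every $y\in\mathcal X$,
$$0\le\langle y,\kappa_v-\hat\kappa_v\rangle\le\gamma/2+2\rho\le\gamma.$$
Define the *signature* $\sigma(y)=(\langle y,\hat\kappa_v\rangle)_{v\in I}$. We claim that for $y\in\mathcal X$,
$$\|y\|\le\|p_j\|\ \text{ and }\ \|\sigma(y)-\sigma(p_j)\|_\infty\le22\gamma\quad\Longrightarrow\quad\|y-p_j\|_\mu\le\varepsilon.\tag{7}$$
Indeed, $x=y-p_j$ satisfies $|\langle x,\kappa_v\rangle|\le23\gamma$ and $\sum_v|x(v)|\le2$. Hence
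$$\langle x,p_j\rangle^2\le\sum_i\langle x,p_i\rangle^2=\sum_vx(v)\langle x,\kappa_v\rangle\le46\gamma.$$
It follows that $\|x\|^2=\|y\|^2-\|p_j\|^2-2\langle x,p_j\rangle\le2\sqrt{46\gamma}\le\varepsilon^2/2$, which proves (7).

*Short pieces of signatures.* Let $r_0=1+\lceil1/\gamma\rceil$. For a tuple $a\in I^r$ with $r\in\{r_0,r_0+1\}$, write $\sigma_a$ for the corresponding coordinates of $\sigma$. We compute a set $S_a\subseteq[0,1]^r$ within Hausdorff distance $\gamma$, in the sup norm, of $\{\sigma_a(p_j):0\le j\le n\}$.

Put $d=\lceil r\gamma^{-2}\ln(8/\gamma)\rceil$ and $\zeta=1/(2\sqrt d)\le\gamma/2$. Take a grid that approximates every point of the cube within $\zeta$. Keep each grid point $z$ with $\|z\|_\infty\le\gamma$. For any other $z$, choose a coordinate $b$ with $z_b>\gamma$ and let
$$\psi(t)=t_b^2\big(1-\|t-z\|_2^2/r\big)^{2d}.$$
If some $\sigma_a(p_j)$ is within $\zeta$ of $z$, then $\sum_j\psi(\sigma_a(p_j))\ge\gamma^2/8$. If none is within $\gamma$, then (1) bounds the sum by $\gamma^2/64$.

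This sum is a combination of moments of the vectors $\hat\kappa_v$, of orders $2$ to $4d+2$, with coefficients bounded in terms of $\varepsilon$. Lemma 2(d), applied to fresh rounds, distinguishes the two cases. We keep $z$ when the estimated sum exceeds $\gamma^2/16$. There are $V^{O_\varepsilon(1)}$ moments in all, so $O_\varepsilon(s^{\mathrm{poly}(1/\varepsilon)}\log(V/\delta))$ rounds suffice.

*Extension.* Consider each $a\in I^{r_0}$ and $z\in S_a$. For $v\in I$, take the points of $S_{(a,v)}$ whose first $r_0$ coordinates are within $2\gamma$ of $z$, and let $E_v$ be the set of their last coordinates. Accept $(a,z)$ if every $E_v$ has diameter at most $10\gamma$.

For an accepted pair, choose $\hat\sigma(v)\in E_v$. Output the $y\in\mathcal X$ of least norm with $\|\sigma(y)-\hat\sigma\|_\infty\le11\gamma$. This is a convex quadratic program, so the whole algorithm has the stated running time.

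*Every output is accurate.* There is some $j\in\{0,\dots,n\}$ with $\sigma_a(p_j)$ within $\gamma$ of $z$. For any such $j$, each $E_v$ contains a value within $\gamma$ of $\sigma_v(p_j)$. So the sets $E_v$ are nonempty, and if the pair is accepted then $p_j$ is feasible for the program. By (7), the output is within $\varepsilon$ of $p_j$.

*Every profile is found.* If $\|\sigma(p_i)\|_\infty\le5\gamma$, then (7) with $y=0$ gives $\|p_i\|_\mu\le\varepsilon$. Otherwise choose $v_0$ with $\sigma_{v_0}(p_i)>5\gamma$. By (1), at most $1/\gamma$ profiles have $\sigma_{v_0}(p_j)\ge\gamma$. For each of these whose signature differs somewhere from $\sigma(p_i)$ by more than $4\gamma$, choose one such coordinate. Let $a$ consist of $v_0$ and these coordinates, padded with repeats to length $r_0$.

Any signature of a profile that is within $4\gamma$ of $\sigma(p_i)$ on $a$ is now within $4\gamma$ everywhere. Take $z\in S_a$ within $\gamma$ of $\sigma_a(p_i)$. Each point contributing to $E_v$ is within $\gamma$ of some $\sigma_{(a,v)}(p_j)$, and this signature is within $\gamma+2\gamma+\gamma$ of $\sigma(p_i)$ on $a$. So all of $E_v$ lies within $5\gamma$ of $\sigma_v(p_i)$. The pair is accepted, and its output is within $\varepsilon$ of $p_i$. □

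**Proof of Corollary 1 (Re-identification)**

Among listed vectors of norm greater than $\varepsilon$, choose a maximal set $\{\hat p_a\}$ with pairwise distances greater than $2\varepsilon$. Each $\hat p_a$ is within $\varepsilon$ of some profile $p_{\pi(a)}$, and the spacing makes $\pi$ injective. Every profile is within $3\varepsilon$ of a chosen vector or of $0$. Let $a(v)$ maximize $\hat p_a(v)$. If no vector is chosen, use a single arbitrary pseudonym and read the maxima over $a$ below as $0$.

For at most $n$ vectors $e_j$ of norm at most $\beta$, Cauchy–Schwarz gives
$$\sum_{v\in I}\max_j|e_j(v)|\le\mu(I)^{1/2}\Big(\sum_j\|e_j\|_\mu^2\Big)^{1/2}\le n\beta.$$
Applying this twice gives
$$\sum_vp_{\pi(a(v))}(v)\ \ge\ \sum_v\max_a\hat p_a(v)-n\varepsilon\ \ge\ \sum_v\max_ip_i(v)-4n\varepsilon.\qquad\square$$

**Proof of Theorem 4 (Lower Bound)**

We prove the two terms separately. In both constructions, one spare index outside $I$ receives all remaining mass.

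*The term $K\log n$.* Let $K'=\lfloor K/2\rfloor$ and $\alpha=K'/K\in[1/3,1/2]$. Arrange $I$ in $K'$ rows of $n$ indices. Assign each row to the clients by an independent uniform bijection. A client gives mass $1/K$ to each of its indices.

Compare one round with independent Poisson counts of mean $s/K$ on $I$. Given the number of draws among each client's indices, the two laws agree. Their Kullback–Leibler divergence is therefore $n$ times that of $\mathrm{Bin}(s,\alpha)$ from $\mathrm{Poi}(s\alpha)$. The likelihood ratio of the latter pair at $x$ is
$$\frac{\Pr[\mathrm{Poi}(s(1-\alpha))=s-x]}{\Pr[\mathrm{Poi}(s)=s]}\le\frac{(s/2)^{-1/2}}{(e\sqrt s)^{-1}}<4,$$
by Stirling's bounds. So $T$ rounds carry at most $2nT$ bits of information about the assignment.

By Corollary 1, a valid output names the owners of all but $4\varepsilon nK\le nK'/4$ indices, up to renaming the clients. One output is thus valid for at most $n^n\,2^{nK'}\,n^{nK'/4}$ assignments, out of $(n!)^{K'}\ge(n/e)^{nK'}$. Since $K'\ge4$, this fraction is at most $(2e/\sqrt n)^{nK'}\le n^{-nK'/4}$ for large $n$. Fano's inequality gives $T=\Omega(K\log n)$.

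If the server also sees the owner of each draw, compare instead with draws that spread mass $\alpha$ uniformly over $I$. A round then carries at most $ns\log_2n$ bits. This gives the bound $\Omega(K/s)$ quoted in Section 3.2.

*The term $s^{c\varepsilon^{-2/3}}\log n$.* We use Chebyshev nodes with matching moments, as Diakonikolas et al. (2016) do for Poisson binomial parameters. Let $b$ be the largest multiple of $4$ with $b^{-3/2}>2\varepsilon$. Then $b\ge8$ and $b=\Theta(\varepsilon^{-2/3})$.

Form $G=\lfloor n/b\rfloor$ groups of $b$ clients. Give each group its own $bK$ indices, split into two halves, and an independent uniform type $o\in\{0,1\}$. Client $j\in\{0,\dots,b-1\}$ of the group spreads mass $\frac12+\frac14x_j$ uniformly on the first half and the rest uniformly on the second, where
$$x_j=\cos\frac{(2j+o)\pi}b.$$
Since $\sum_jx_j=0$, we have $\mu=1/K$ on these indices.

A group of type $0$ has a client with $x_j=0$. Its profile is uniform on the group's indices and has norm $b^{-1/2}>2\varepsilon$. In type $1$, every profile in the group is at distance at least $\sin(\pi/b)/(2\sqrt b)\ge b^{-3/2}>2\varepsilon$ from that uniform vector. Profiles of other groups are at distance at least $b^{-1/2}$ from it. So an $\varepsilon$-recovery determines the type of every group.

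The number of a group's draws in its first half is a sufficient statistic for its type. Its characteristic function is $e^{\mathrm ibst/2}H_o(t)^s$, where
$$H_o(t)=\prod_j\Big(\cos\frac t2+\frac{\mathrm i\,x_j}2\sin\frac t2\Big).$$
We have $\prod_j(x-x_j)=2^{1-b}(\mathsf T_b(x)-(-1)^o)$. The two types therefore share all elementary symmetric polynomials of the $x_j$ except the last, which differs by $2^{2-b}$. With $y=|\sin(t/2)|$, this gives
$$|H_0-H_1|=4^{1-b}y^b,\qquad|H_o|\le e^{-3by^2/8}.$$
Maximizing over $y$ and using $s\ge2$, we obtain
$$|H_0^s-H_1^s|\le s\,4^{1-b}y^be^{-3b(s-1)y^2/8}\le s\,4^{1-b}\Big(\frac4{3e(s-1)}\Big)^{b/2}\le4^{1-b}s^{1-b/2}.$$
By Fourier inversion, the same bound holds for the difference of each point probability. The statistic takes $bs+1$ values, so the two types have total variation distance at most $\Delta=s^{2-b/2}\le s^{-b/4}\le1/4$ per round.

After $T$ rounds, any guess of one group's type errs with probability at least $\frac12(1-\Delta)^T$. The groups are independent, so all guesses are right with probability at most $\exp(-\frac G2(1-\Delta)^T)$. Success probability $2/3$ forces $(1-\Delta)^T\le1/G$. For $n\ge b^2$, it follows that
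$$T\ge\frac{\ln G}{2\Delta}=\Omega(s^{b/4}\log n).\qquad\square$$

**Proof of Theorem 5 (Safe Batch Sizes)**

With Poisson batch sizes of mean $s$, the numbers of times client $i$ draws index $v$ are independent Poisson variables with means $sp_i(v)$. The total counts are then independent Poisson variables with means $s\mu(v)$. Their law depends only on $\mu$.

Conversely, let $g$ be the probability generating function of the batch size. Then $Z(v)=\prod_ig(1-p_i(v))$. Fix $x,y\in(0,1]$. Let two clients give $v$ probabilities $1-x$ and $1-y$, and put all other mass of all clients on a second index. Replacing the two distributions by their average preserves $\mu$. If the law of $U$ depends only on $\mu$, then
$$g(x)\,g(y)=g\Big(\frac{x+y}2\Big)^2.$$
So $\ln g$ is continuous and midpoint-affine on $(0,1]$, and hence affine. Since $g(1)=1$ and $g$ is nondecreasing, $g(x)=e^{\lambda(x-1)}$ for some $\lambda\ge0$. This is the Poisson law.

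For part 2, the bound $\Pr[\mathrm{Poi}(s)\ge s+z]\le\exp(-z^2/(2s+2z/3))$ shows that one batch exceeds the cap with probability at most $e^{-L}$. With probability at least $1-\delta$, none of the $nT$ batches does. Each capped process is therefore within $\delta$ of the same uncapped process. □
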